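# Exact Landing of Rocket-Like Vehicles by Timing Alone: The Role of Path Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the progression along a landing path can be the only input that controls the attitude of a thrust-vectored rocket, so that a physical point, such as its base, stays exactly on the path. The vehicle is an axisymmetric rigid body of constant mass without aerodynamic loads. The path is analytic except possibly at its ends, and the guided point is any point of the axis other than the Huygens center. For an unrestricted thrust vector, we determine all states on the path from which an exact upright landing is possible. Every state can be landed, whatever its attitude and transverse angular velocity, with two exceptions: the path is a vertical line, or the vehicle does not spin and the path lies in a vertical plane. We then keep a non-spinning vehicle, guided aft of its Huygens center, arbitrarily close to hover. An exact landing now requires the ground track of every final arc to surround the landing site, and a uniform version of this condition is sufficient. No nonvertical path that is analytic at the landing site qualifies, but a conical logarithmic spiral does. The landings are obtained as open-loop progressions.

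## 1 Introduction

A landing rocket is steered by a force applied behind its center of mass. The same force translates and rotates the vehicle, so prescribing the motion of the center of mass, or of the base, leaves the attitude to fall like an inverted pendulum. The standard remedy is to guide the Huygens center of oscillation instead [1], [2].

Santos, Reis, Oliveira and Silvestre [3] combine this remedy with a second device. The Huygens center follows a vertical path, and the progression along the path is adjusted to keep that point in a glideslope cone. Their guarantee thus concerns a point above the center of mass, whose target in their simulations lies 4.5 m above the pad. This suggests a question. *Can the progression also do the work of the Huygens transformation, so that the point which touches down stays exactly on the path?*

Timing is known to help with unstable zero dynamics. It can make the $L_2$ norm of the path following error arbitrarily small [4], and it can stabilize the zero dynamics, up to an arbitrarily small error, under geometric conditions on the path [5], [6]. Exact following of closed curves with bounded roll was obtained for the planar VTOL aircraft in [7]. In three dimensions, [8] selects initial attitudes for a prescribed motion of the base, while [9], [10] control pendulums and tops on a base with two or more inputs. These works do not determine which attitudes can be reached when the base is confined to a space curve.

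Our setting differs in three respects. The path error is exactly zero. One scalar input must control both attitude degrees of freedom, globally. Finally, the motion must end upright and at rest, in finite time, at the end of the path. The contributions are the following.

1. For unrestricted thrust, we classify analytic paths by the states that can be landed along them (Theorem 1). The vertical line is the worst path, and for a spinning vehicle it is the only one that fails. On every successful path that is not straight, an arbitrarily short time suffices.
2. For a non-spinning vehicle guided aft of its Huygens center, we give a necessary condition and a sufficient condition for exact landings arbitrarily close to hover (Theorem 2). They differ by a uniformity requirement, and coincide for self-similar ground tracks that do not lie in a line.

The proofs use classical tools. Controllability from recurrence goes back to Lobry [11], and the duality between controllability and observability of Hamiltonian systems to van der Schaft [12]. The obstruction in Section 4.1 is a nonlinear, time-reversed form of undershoot [13], and related arguments appear in legged balance [14]. The existence proof in Section 4.2 adapts the topological solution of Whitney's pendulum problem [15], with the progression varied in place of the initial attitude.

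### 1.1 Notation

The vectors $e_1,e_2,e_3$ form a right-handed orthonormal basis, with $e_3$ pointing down. The unit sphere is $\mathbb S^2$, its tangent bundle is $T\mathbb S^2$, and $|\cdot|$ is the Euclidean norm. Dots denote time derivatives, and primes denote derivatives along the path. For a vector field $X$ and a function $\phi$, the Lie derivative is written $X\phi$.

## 2 Problem Formulation and Preliminaries

### 2.1 Mathematical model

We use the rocket-like vehicle of [3], with constant parameters and no aerodynamic loads, but we allow it to spin. Let $p$ be the center of mass and $r\in\mathbb S^2$ the longitudinal axis, pointing aft. The thrust $F\in\mathbb R^3$, expressed in the inertial frame, acts at $p+\ell r$, with $\ell>0$. With mass $m$, gravity $g>0$, inertias $j_\perp,j_\parallel$ and spin rate $\omega_3$,

$$
m\ddot p=mge_3+F,\qquad \frac{d}{dt}\big(j_\perp\, r\times\dot r+j_\parallel\omega_3 r\big)=\ell\, r\times F. \tag{1}
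$$

The component of the second equation along $r$ shows that $\omega_3$ is constant. Define

$$
\delta=\frac{j_\perp}{m\ell},\qquad b=\frac{j_\parallel\omega_3}{m\ell},\qquad p_\delta=p-\delta r .
$$

The point $p_\delta$ is the Huygens center, and $b=0$ means that there is no spin.

### 2.2 Path-constrained model

The *guided point* is $q=p_\delta+\lambda r$, for a fixed $\lambda\neq0$. The center of mass has $\lambda=\delta$, and the gimbal has $\lambda=\delta+\ell$. Eliminating $F$ from (1) gives

$$
\frac{d}{dt}\big(\lambda\, r\times\dot r+br\big)=r\times(\ddot q-ge_3), \tag{2}
$$

or equivalently

$$
\lambda\ddot r=\ddot q-ge_3+fr+b\,r\times\dot r,\qquad f=r\cdot(ge_3-\ddot q)-\lambda|\dot r|^2 . \tag{3}
$$

Conversely, every solution of (3) is a motion of the vehicle, with

$$
F+mge_3=m\big(\ddot q-(\lambda-\delta)\ddot r\big). \tag{4}
$$

We will also use two consequences of (3):

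$$
\ddot p_\delta=ge_3-fr-b\,r\times\dot r,\qquad f=-\frac{r\cdot F}{m}-\delta|\dot r|^2 . \tag{5}
$$

**Assumption 1.** The path $p_d:[0,\gamma_f]\to\mathbb R^3$ is of class $\mathcal C^2$ and ends at the landing site, $p_d(\gamma_f)=p_L$. On $(0,\gamma_f)$ it is real analytic, with $p_d'\ne0$.

A *progression* is a $\mathcal C^1$, piecewise $\mathcal C^2$ function $\gamma:[0,T]\to[0,\gamma_f]$. Imposing $q=p_d(\gamma)$ turns (3) into a control system with the single input $\nu=\ddot\gamma$ and the state

$$
z=(\gamma,\dot\gamma,r,\dot r)\in(0,\gamma_f)\times\mathbb R\times T\mathbb S^2 .
$$

For every progression, (3) has a unique solution on $[0,T]$ with prescribed attitude data at either end. Indeed, $|\dot r|$ changes at a rate of at most $(|\ddot q|+g)/|\lambda|$.

### 2.3 Problem statement and solution strategy

**Definition 1.** A *landing* is a solution of (3) with $q=p_d(\gamma)$ such that, at a finite time $T$,

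$$
\gamma=\gamma_f,\qquad \dot\gamma=0,\qquad r=e_3,\qquad \dot r=0 .
$$

A state is *landable* if some landing starts from it.

**Problem 1 (Unrestricted thrust).** Determine the landable states of each path.

**Problem 2 (Near-hover landing).** Determine which paths admit landings whose tilt, angular rate and thrust stay arbitrarily close to their hover values.

Section 3 solves Problem 1 by making the dynamics recurrent through feedback and then finding all their invariant submanifolds. Section 4 addresses Problem 2 for $b=0$ and $\lambda>0$.

## 3 Timing-Controlled Attitude Dynamics

We rely on the following standard facts. For a family $\mathcal F$ of vector fields, $\mathcal D(z)$ denotes the value at $z$ of the Lie algebra it generates.

**Lemma 1** ([11], [16, Chs. 5 and 8]). *Let $\mathcal F$ be a family of analytic vector fields on a connected manifold $N$.*

*(a) The orbits of $\mathcal F$, generated by forward and backward flows, are connected immersed analytic submanifolds with tangent spaces $\mathcal D(z)$.*

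*(b) If $\mathcal D(z)=T_zN$, some concatenation of forward flows from $z$, with arbitrarily small positive durations, has an endpoint that is a submersive function of those durations. The same holds for backward flows.*

*(c) Suppose that $\mathcal D$ has full rank everywhere, and that every field of $\mathcal F$ is complete and has a dense set of recurrent points. Then any point can be reached from any other by forward flows.*

### 3.1 Recurrent Hamiltonian form

Fix an open interval $I$ whose closure lies in $(0,\gamma_f)$, and parameterize this part of the path by arc length. Write

$$
\tau=p_d',\qquad w=\dot\gamma,\qquad x=r\cdot\tau,\qquad \mathcal M=I\times\mathbb R\times T\mathbb S^2 .
$$

The system has the form $\dot z=X+\nu Y$ on $\mathcal M$, where

$$
Y\gamma=0,\qquad Yr=0,\qquad Yw=1,\qquad Y\dot r=(\tau-xr)/\lambda . \tag{6}
$$

**Lemma 2.** *There is an analytic feedback $\nu=\nu_0(z)+\mu/(1+x^2)$ that gives $\dot z=\hat X+\mu\hat Y$ with the following properties. The fields $\hat X$ and $\hat Y$ are Hamiltonian for an analytic symplectic form, and the Hamiltonian of $\hat Y$ is $-\gamma$. For every constant $\mu$, the field $\hat X+\mu\hat Y$ is complete and has a dense set of recurrent points. This also holds for $g=0$.*

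*Proof.* Choose an analytic function $U(\gamma)$ that tends to $+\infty$ at both ends of $I$. With $p_\delta=p_d(\gamma)-\lambda r$, consider the Lagrangian

$$
\mathcal L=\tfrac12|\dot p_\delta|^2+\tfrac12w^2+g\,e_3\cdot p_\delta-U(\gamma).
$$

Its kinetic energy is positive definite. Apply a force $\mu$ to $\gamma$ and the gyroscopic force $\lambda b\,r\times\dot r$ to $r$.

The equation for $r$ is the part of the first identity in (5) that is tangent to $\mathbb S^2$, and is therefore equivalent to (3). The equation for $\gamma$ is

$$
(1+x^2)\nu-\tau\cdot(f_0r+b\,r\times\dot r)+U'=\mu ,
$$

where $f_0$ is $f$ evaluated at $\nu=0$. This defines the feedback.

The gyroscopic force comes from a constant multiple of the area form of $\mathbb S^2$, which is closed. Adding this multiple to the canonical symplectic form makes the system Hamiltonian, with Hamiltonian $H-\mu\gamma$, where $H$ is the energy of $\mathcal L$. The sublevel sets of $H-\mu\gamma$ are compact and invariant, and the flow preserves volume. Completeness follows, and so does recurrence, by Poincaré's theorem. ∎

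Orbits and ranks will refer to $\mathcal F=\{\hat X+\mu\hat Y:\mu\in\mathbb R\}$.

### 3.2 Classification of paths

Call the path *exceptional* if it is a vertical line, or if $b=0$ and it lies in a vertical plane.

**Lemma 3.** *(a) Suppose that the path is not straight, and allow any $g\ge0$ and any $b$. Every orbit of dimension less than six lies in $\{x=0\}$, or else the path is planar, with normal $n$, and the orbit lies in $\{n\cdot r=0\}$.*

*(b) If $g>0$ and the path is not exceptional, the rank is six everywhere.*

*(c) Suppose that $g>0$, $b=0$, and the path lies in a vertical plane with normal $n$ but is not a vertical line. The system restricted to $\{n\cdot r=n\cdot\dot r=0\}$ has rank four everywhere.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *Let Assumption 1 hold, let $\lambda\ne0$, and let the thrust vector be unrestricted.*

*(i) If the path is a vertical line, the landable states are exactly those with $r=e_3$ and $\dot r=0$.*

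*(ii) If $b=0$ and the path lies in a vertical plane but is not a vertical line, the landable states are exactly those with $r$ and $\dot r$ parallel to that plane.*

*(iii) Otherwise, every state is landable. Moreover, for any open interval $I\subset(0,\gamma_f)$, any state with $\gamma\in I$ can be steered to any other such state while $\gamma$ stays in $I$.*

*(iv) In case (iii), these transfers and landings can all be made in arbitrarily short time if and only if the path is not straight.*

*Proof.* (i) For every progression, $r\equiv e_3$ solves (3). By uniqueness, it is the only solution that ends upright and at rest.

(iii) We may shrink $I$ so that its closure lies in $(0,\gamma_f)$. The transfer statement then follows from Lemmas 1(c), 2 and 3(b).

To land, choose any progression from an interior point of the path to rest at $\gamma_f$. Solve (3) backward from $(r,\dot r)=(e_3,0)$, and steer the given state to the initial state of that solution.

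(ii) Let $n$ be normal to the plane. Equation (3) gives $\lambda\,n\cdot\ddot r=f\,n\cdot r$. Since $n\cdot r$ and $n\cdot\dot r$ vanish at the end of a landing, they vanish throughout. For the converse, repeat the proof of (iii) on the in-plane states. Lemma 2 holds there with $\mathbb S^2$ replaced by a circle, and Lemma 3(c) gives the rank.

(iv) On a straight path, (2) shows that

$$
K=\lambda\,\tau\cdot(r\times\dot r)+bx\qquad\text{satisfies}\qquad \dot K=-g\,\tau\cdot(r\times e_3). \tag{7}
$$

Changing $K$ by $\Delta K$ therefore takes a time of at least $|\Delta K|/g$.

Now suppose that the path is not straight. Let $\Sigma_\epsilon$ be the system with $(g,b)$ replaced by $(\epsilon^2g,\epsilon b)$, and put $S_\epsilon z=(\gamma,\epsilon w,r,\epsilon\dot r)$. For $\epsilon>0$, a transfer of $\Sigma_\epsilon$ from $S_\epsilon z_0$ to $S_\epsilon z_1$ in time $T$ rescales to a transfer of the original system from $z_0$ to $z_1$ in time $\epsilon T$.

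By Lemma 3(a), the set where $\Sigma_0$ has deficient rank lies in

$$
\{x=\dot x=0\}\ \cup\ \{n\cdot r=n\cdot\dot r=0\},
$$

where the second set is present only for planar paths. Both are closed submanifolds of codimension two. The open invariant set $\mathcal M_0$ on which $\Sigma_0$ has full rank is therefore connected. By Lemma 1(c), $\Sigma_0$ is controllable on $\mathcal M_0$.

Call a state *generic* if $x\ne0$ and, for a planar path, $n\cdot r\neq0$. If $z_0$ and $z_1$ are generic, then $S_0z_0$ and $S_0z_1$ lie in $\mathcal M_0$. Join them by a concatenation that begins as in Lemma 1(b). Its endpoint is a submersive function of the durations. By the implicit function theorem, nearby durations steer $\Sigma_\epsilon$ from $S_\epsilon z_0$ to $S_\epsilon z_1$ for all small $\epsilon$. The original system thus goes from $z_0$ to $z_1$ in time $O(\epsilon)$.

Generic states are dense. By Lemmas 1(b) and 3(b), every state can reach a generic state, and be reached from one, in arbitrarily short time. Finally, the last part of a landing, chosen in (iii), can also be arbitrarily short. ∎

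**Remark 1.** Part (iii) places no lower bound on the length of the arc. Any piece of a twisted curve, however short, allows a tumbling vehicle to be brought to any attitude state. For a vehicle with any nonzero spin, a piece of a slanted straight line is enough. The required thrust may be large and may point aft.

## 4 Application to Near-Hover Landing

In this section $b=0$, as in [3], and $\lambda>0$, which covers the center of mass and the base. The unrestricted landings of Theorem 1 may use either sign of $f$. By (5), $f\geq0$ whenever the forward thrust is at least $m\delta|\dot r|^2$. In the notation of [3], $f=-\overline{u_3}$, which is positive under the hypotheses of the landing theorem there.

### 4.1 One-sided approaches

**Lemma 4.** *Consider a solution of (3) on $[t_0,T]$ with $0\le f\le\lambda\bar\omega^2$, where $\bar\omega>0$. Let $n$ be a horizontal unit vector such that $y=n\cdot(q-p_L)\ge0$ on this interval, and put $\eta=n\cdot(p_\delta-p_L)$. Then*

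$$
y(t)\le\lambda\,n\cdot r(t)+\Big(|\eta(T)|+\frac{|\dot\eta(T)|}{\bar\omega}\Big)e^{\bar\omega(T-t)} . \tag{8}
$$

*In particular, $y\le\lambda\,n\cdot r$ on $[t_0,T]$ if the solution lands at time $T$.*

*Proof.* We have $\eta=y-\lambda\,n\cdot r$. With $\eta^+=\max(\eta,0)$, equation (5) gives

$$
\ddot\eta=\frac f\lambda(\eta-y)\le\bar\omega^2\eta^+ .
$$

Taylor's formula at $T$ yields

$$
\eta^+(t)\le|\eta(T)|+|\dot\eta(T)|(T-t)+\bar\omega^2\int_t^T(t'-t)\,\eta^+(t')\,dt' .
$$

Iterating this inequality gives

$$
\eta^+(t)\le|\eta(T)|\cosh\bar\omega(T-t)+\frac{|\dot\eta(T)|}{\bar\omega}\sinh\bar\omega(T-t),
$$

which implies (8). At a landing, $\eta(T)=\dot\eta(T)=0$. ∎

Thus a guided point that approaches from a horizontal distance greater than $\lambda$ must overshoot the pad in order to land exactly with $f\ge0$. This holds for every controller and every tilt. If a touchdown error is tolerated, (8) gives a lower bound on the approach time that is logarithmic in that error.

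### 4.2 Paths that surround the landing site

Put $\omega=\sqrt{g/\lambda}$.

**Definition 2.** A landing is *$\varepsilon$-gentle* if, throughout,

$$
|r-e_3|\le\varepsilon,\qquad |\dot r|\le\varepsilon\omega,\qquad |F+mge_3|\le\varepsilon mg .
$$

A path is *gently landable* if, for every $\varepsilon>0$, it has an $\varepsilon$-gentle landing with $\gamma(0)=0$.

For small $\varepsilon$, such a landing meets any tilt, rate, gimbal and thrust limits that hover meets strictly. It also has $f>0$, by (5).

Let the *ground track* $a(s)$ be the horizontal part of $p_d(\gamma_f-s)-p_L$. Define

$$
\mathcal H(s)=\operatorname{conv}a([0,s]),\qquad R(s)=\max_{[0,s]}|a| .
$$

**Definition 3.** The path *surrounds* the landing site if $0$ lies in the relative interior of $\mathcal H(s)$ for every $s\in(0,\gamma_f]$. It does so *uniformly* if there is $c\in(0,1]$ such that, for arbitrarily small $s$, we have $R(s)>0$ and $\mathcal H(s)$ contains the disc of radius $cR(s)$ centered at $0$.

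A vertical line surrounds the site trivially. A path that lies in no vertical plane surrounds it exactly when every final arc has points strictly on both sides of every vertical plane through the site.

**Proposition 1.** *Suppose that the path uniformly surrounds the landing site. For every $\gamma_0\in[0,\gamma_f)$ and $\varepsilon>0$, there is an $\varepsilon$-gentle landing with a smooth nondecreasing progression, $\gamma(0)=\gamma_0$ and $\dot\gamma(0)=\ddot\gamma(0)=0$.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *Let Assumption 1 hold, with $b=0$ and $\lambda>0$.*

*(i) A gently landable path surrounds the landing site. In particular, a path that is analytic at $\gamma_f$ is gently landable if and only if it is a vertical line.*

*(ii) A path that uniformly surrounds the landing site is gently landable, without ever reversing the progression. Moreover, for every $\gamma_0\in(0,\gamma_f)$ and $\varepsilon>0$, there are $\varepsilon$-gentle landings from a nonempty open set of states with $\gamma$ arbitrarily close to $\gamma_0$.*

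*Proof.* (i) Suppose that $0$ is not in the relative interior of $\mathcal H(s)$. There is then a horizontal unit vector $n$ with $n\cdot a\geq0$ on $[0,s]$ and $n\cdot a(s_1)>0$ for some $s_1\le s$.

Take an $\varepsilon$-gentle landing from $\gamma=0$, with $\varepsilon$ small enough that $f>0$. Apply Lemma 4 from the last time at which $\gamma=\gamma_f-s$. The progression passes through $\gamma_f-s_1$ at or after that time, so

$$
0<n\cdot a(s_1)\le\lambda\varepsilon .
$$

This fails for small $\varepsilon$.

If the path is analytic at $\gamma_f$ and is not vertical, then $a(s)=s^k(a_0+o(1))$ with $a_0\neq0$. Hence $a_0\cdot a(s)>0$ for all small $s>0$, and the path does not surround the site. A vertical line is gently landable with $r\equiv e_3$ and a slow progression.

(ii) The first claim is Proposition 1. For the second, let $z_1$ be the initial state of an $\varepsilon/2$-gentle landing from $\gamma_0$ given by that proposition.

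The path lies in no vertical plane, so Lemma 3(b) applies. Since $\hat X$ and $\hat Y$ are combinations of $X$ and $Y$, the two fields $X\pm\nu_1Y$ have full rank for every $\nu_1>0$. By Lemma 1(b), an open set of states can be steered to $z_1$ in arbitrarily short time with $|\nu|\le\nu_1$. If the time and $\nu_1$ are small, this initial motion satisfies the bounds of Definition 2 by continuity. ∎

**Remark 2.** Suppose that the ground track does not lie in a line and is self-similar: $a(k_1s)=k_2Qa(s)$ for a rotation $Q$ and constants $k_1,k_2\in(0,1)$. Then surrounding implies uniformly surrounding, so it is necessary and sufficient for gentle landability. We do not characterize gentle landability for paths that surround the site nonuniformly.

### 4.3 A spiral inside the glideslope cone

Consider the glideslope cone of half-angle $\theta_{\rm gs}\in(0,\pi/2)$,

$$
\mathcal S=p_L+\{v:-e_3\cdot v\ge|v|\cos\theta_{\rm gs}\}.
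$$

With $\gamma_f=1$ and $s=1-\gamma$, let

$$
p_d=p_L+h_0s^3\big[-e_3+\kappa\cos(k\ln s)\,e_1+\kappa\sin(k\ln s)\,e_2\big], \tag{9}
$$

where $h_0>0$, $k>0$ and $0<\kappa<\tan\theta_{\rm gs}$. This path satisfies Assumption 1 and lies in $\mathcal S$. Its ground track makes a full turn on $[e^{-2\pi/k}s,s]$, so it uniformly surrounds the site with $c=e^{-6\pi/k}$. The constant $\kappa$ can be arbitrarily small.

**Corollary 1.** *Let $b=0$, let the guided point be the base, and represent the vehicle by its axial segment, of length $L$. Let $I$ be an open interval on which (9) is farther than $L$ from the boundary of $\mathcal S$. For every state with $\gamma\in I$ and every $\varepsilon>0$, there is a landing along (9) that keeps the whole segment in $\mathcal S$. It consists of an arbitrarily short recovery with unrestricted thrust, confined to $I$, followed by a monotone $\varepsilon$-gentle descent.*

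*Proof.* Decrease $\varepsilon$ so that the tilt of an $\varepsilon$-gentle landing is below $\theta_{\rm gs}$. Take such a landing from some $\gamma_0\in I$, by Proposition 1. Steer the given state to its initial state by Theorem 1(iii) and (iv).

During the recovery, the clearance exceeds $L$. During the descent, $q-p_L$ and $-r$ both belong to the convex cone $\mathcal S-p_L$. Hence $q-\varsigma r\in\mathcal S$ for every $\varsigma\in[0,L]$. ∎

For a non-spinning vehicle, no path that is analytic at the landing site allows both phases for every $\varepsilon$. The vertical line allows no recovery, by Theorem 1(i), and all the others fail Theorem 2(i).

## 5 Conclusions

With unrestricted thrust, the progression along an analytic path controls the attitude of an axisymmetric rocket globally, except on a vertical line and, without spin, in a vertical plane. Timing can therefore replace the Huygens transformation and keep the base exactly on the path. Near hover, a non-spinning vehicle guided in this way faces a further condition: its ground track must surround the pad on every scale. Uniform surrounding is sufficient, and is achieved by spirals arbitrarily close to the vertical.

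These are existence results for an ideal rigid body. Stabilizing the landings by feedback, describing the recoverable states under thrust limits, and treating nonuniformly surrounding paths remain open.

## A Proof of Lemma 3

The fields $X$ and $Y$ are tangent to every orbit. If a function vanishes on an orbit, so do its derivatives along $X$ and $Y$. Following these two fields also shows that every orbit contains states with $w=0$ and any prescribed $\gamma\in I$.

On functions of $(\gamma,r)$, the operator $D=YX$ acts as a derivation. By (6),

$$
D\gamma=1,\qquad Dr=(\tau-xr)/\lambda,\qquad Dp_\delta=xr . \tag{A.1}
$$

**A test for the rank.** For an open set $W\subset\mathcal M$, let $\mathcal A(W)$ consist of the analytic functions whose Hamiltonian vector field lies in $\mathcal D(z)$ at every $z\in W$. The rank is full wherever the differentials of these functions span the cotangent space.

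By the chain rule, $\mathcal A(W)$ is closed under analytic functions of its members. It is also closed under $\hat X$ and $\hat Y$. Indeed, their flows preserve both the symplectic form and $\mathcal D$, and one can differentiate a function composed with either flow at time zero.

By Lemma 2, $\gamma\in\mathcal A(W)$. Hence $\mathcal A(W)$ also contains

$$
w=\hat X\gamma,\qquad \nu_0=\hat Xw,\qquad (1+x^2)^{-1}=\hat Yw .
$$

It is therefore closed under $Y=(1+x^2)\hat Y$ and $X=\hat X-\nu_0Y$. If $x\neq0$ on $W$, it contains $x$ and $\dot x=Xx$.

**Paths that are not straight.** Take $W=\{x\ne0\}$ and $x_j=r\cdot p_d^{(j)}$, so that $x_1=x$. By (A.1),

$$
Dx_j=x_{j+1}+\big(\tau\cdot p_d^{(j)}-xx_j\big)/\lambda .
$$

By induction, every $x_j$ lies in $\mathcal A(W)$.

By analyticity, the vectors $p_d^{(j)}(\gamma)$, $j\ge1$, span the direction space $E$ of the affine hull of the path. Suppose that $E=\mathbb R^3$, or that $E=n^\perp$ and $n\cdot r\ne0$. Then $\gamma$ and two of the $x_j$ are local coordinates on $I\times\mathbb S^2$. Together with their derivatives along $X$, they are local coordinates on $\mathcal M$, so the rank is six.

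Let $O$ be an orbit of lower dimension on which $x\not\equiv0$. By analyticity, $O\cap W$ is dense in $O$. The path must therefore be planar, with $n\cdot r\equiv0$ on $O$. This proves (a).

**Straight nonvertical paths with spin.** Assume $g>0$ from now on, and let $b\neq0$ in this step. Let $n$ be a horizontal unit vector orthogonal to $\tau$, and put $n_1=n\times\tau$. Then $e_3=c_1\tau+c_2n_1$ with $c_2\ne0$. On $W=\{0<|x|<1\}$, write

$$
r=x\tau+\sqrt{1-x^2}\,(n_1\cos\varphi+n\sin\varphi),
$$

and use the coordinates $(\gamma,w,x,\dot x,\varphi,K)$, with $K$ as in (7). In these coordinates,

$$
\dot\varphi=\frac{K-bx}{\lambda(1-x^2)},\qquad |\dot r|^2=\frac{\dot x^2+(K-bx)^2/\lambda^2}{1-x^2}.
$$

The component of (3) along $\tau$ shows that $\lambda X\dot x$ is a function of $(x,\dot x)$ plus

$$
\psi=gc_2\,x\sqrt{1-x^2}\cos\varphi+\frac{b(K-bx)}{\lambda}-\frac{x(K-bx)^2}{\lambda(1-x^2)} .
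$$

Thus $\psi\in\mathcal A(W)$.

The field $Y$ annihilates $x$, $\varphi$ and $K$, while $\dot\varphi$ and $\dot K$ depend only on these three coordinates. For every function $\phi(x,\varphi,K)$, it follows that

$$
YX\phi=\frac{1-x^2}{\lambda}\,\partial_x\phi .
$$

Consequently, every $\partial_x^j\psi$ lies in $\mathcal A(W)$.

At a point of deficient rank, some nonzero tangent vector is annihilated by the differentials of all members of $\mathcal A(W)$. Its only possibly nonzero components are $\Delta\varphi$ and $\Delta K$. At the given values of $\varphi$ and $K$, the function

$$
x\mapsto\partial_\varphi\psi\,\Delta\varphi+\partial_K\psi\,\Delta K
$$

vanishes to infinite order at the given $x$, and hence on all of $(-1,1)$. Evaluating at $x=0$ gives $b\,\Delta K=0$. Therefore $\Delta K=0$, $\Delta\varphi\ne0$, and $\sin\varphi=0$.

So $n\cdot r=0$ at every deficient point with $x\neq0$, the case $|x|=1$ being immediate. As before, a deficient orbit has $x\equiv0$ or $n\cdot r\equiv0$.

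**No orbit has $x\equiv0$.** Suppose that $O$ does, and set $\Phi_j(\gamma,y)=\partial_\gamma^j|p_d(\gamma)-y|^2$. On $O$ we have $\Phi_1(\gamma,p_\delta)=2\lambda x=0$ and $Dp_\delta=0$. Applying $D$ repeatedly gives $\Phi_j(\gamma,p_\delta)=0$ for all $j\ge1$.

The whole path thus lies on the sphere of radius $|\lambda|$ centered at $p_\delta$. Three distinct points lie on at most two spheres of a given radius. Since $O$ is connected, $p_\delta$ is constant on $O$.

At the states of $O$ with $w=0$, this gives $\dot r=0$, and (5) then gives $r=\pm e_3$. Hence $p_d(\gamma)=p_\delta\pm\lambda e_3$ for every $\gamma\in I$, contradicting $p_d'\ne0$.

**No orbit has $x^2\equiv1$, unless the path is vertical.** On such an orbit $r=\pm\tau$, with a fixed sign. Applying $D$ gives $\tau'=0$. Hence $r$ is constant, and (2) gives $\tau\times e_3=0$.

**Conclusion.** Suppose that the path is not exceptional and that a deficient orbit exists. A straight path that is not exceptional is nonvertical and has $b\ne0$, so the preceding steps cover all cases. They show that $n\cdot r\equiv0$ on the orbit, for a unit vector $n$ orthogonal to the path. The component of (3) along $n$ gives

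$$
b\,n\cdot(r\times\dot r)=g\,n\cdot e_3 .
$$

Applying $Y$ gives $b\,n\cdot(r\times\tau)=0$. Since $r\times\tau$ is parallel to $n$, either $b=0$ or $x^2\equiv1$. The latter has been excluded. Thus $b=0$ and $n\cdot e_3=0$, so the path is exceptional. This contradiction proves (b).

For (c), the rank test and the two exclusions above apply unchanged to the in-plane system. Each of its orbits is connected, and so contains a point with $0<|x|<1$. There, $\gamma,w,x,\dot x$ are local coordinates, so the rank is four. The rank is constant along each orbit. ∎

## B Proof of Proposition 1

For $b=0$, equation (3) is invariant under time reversal. It suffices to construct a take-off from $r(0)=e_3$, $\dot r(0)=0$, with

$$
q(t)=p_d(\gamma_f-\sigma(t)),
$$

where $\sigma$ increases from $0$ to $S=\gamma_f-\gamma_0$. Let $\rho$ be the horizontal part of $r$, and abbreviate $a(\sigma(t))$ to $a$. By (3) and (5), the vector $P=a-\lambda\rho$ satisfies

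$$
\lambda\ddot\rho=\ddot a+f\rho,\qquad \ddot P=\frac f\lambda(P-a). \tag{B.1}
$$

Fix $\varepsilon\le1/20$. Call a smooth nondecreasing function $\sigma:[0,\infty)\to[0,S]$ *admissible* if $\sigma(0)=\dot\sigma(0)=0$ and $|\ddot q|\le g\varepsilon/4$.

**Bounds before exit.** For admissible $\sigma$, as long as $|\rho|$ has not exceeded $\varepsilon$,

$$
|\dot r|\le4\omega\varepsilon,\qquad |f-g|\le g\varepsilon . \tag{B.2}
$$

To prove this, note that $f(0)>0$ and $f\le g(1+\varepsilon/4)$. While $f\geq0$, (B.1) gives $|\ddot\rho|\le2\omega^2\varepsilon$. Extend $\rho$ by zero to negative times. Taylor's formula over the preceding interval of length $1/\omega$ gives $|\dot\rho|\le3\omega\varepsilon$. Hence

$$
|\dot r|^2\le\frac{|\dot\rho|^2}{1-\varepsilon^2}\le10\omega^2\varepsilon^2,\qquad f\ge g\big(1-\varepsilon/4-11\varepsilon^2\big)\ge g(1-\varepsilon).
$$

So $f$ cannot reach zero, and (B.2) follows.

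Let $t_e$ be the first time at which $|\rho|=\varepsilon$. If it is finite, then $|\rho|^2$ has a nonnegative first derivative at $t_e$, and

$$
\frac\lambda2\frac{d^2}{dt^2}|\rho|^2\ge f\varepsilon^2-\frac{g\varepsilon^2}{4}>0 .
$$

Thus $|\rho|>\varepsilon$ immediately after $t_e$. It follows that $t_e$ and $\rho(t_e)$ depend continuously on $\sigma$, in the locally uniform $\mathcal C^2$ topology, wherever $t_e$ is finite.

**A loop of progressions.** Take a small $s<S$ as in Definition 3, and put $R=R(s)$. There is a convex polygon with vertices on $a([0,s])$ that contains the disc of radius $cR/2$. For a function $\sigma$ with values in $[0,s]$, define

$$
M(\sigma)=\omega\int_0^\infty e^{-\omega t}a(\sigma(t))\,dt .
$$

Put $\theta_0=c/32$. For an edge with vertices $a(s_1)$ and $a(s_2)$, labeled so that $s_1<s_2$, define a step function for each $\theta\in[0,1]$ as follows. It equals $s_1$ until the time

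$$
t_\theta=-\omega^{-1}\ln\max(\theta,\theta_0),
$$

and equals $s_1+\min(1,\theta/\theta_0)(s_2-s_1)$ from then on.

These functions are nondecreasing and join the constant $s_1$ to the constant $s_2$. For $\theta\ge\theta_0$, the value of $M$ is exactly $(1-\theta)a(s_1)+\theta a(s_2)$. For $\theta<\theta_0$, it is within $4\theta_0R=cR/8$ of that point. Going around the polygon gives a closed loop of step functions, continuous in $L^1_{\rm loc}$.

Extend each function by zero to $t<0$, and convolve it with a fixed smooth probability density supported in $[0,h]$, where $h=c/(32\omega)$. This changes the function on at most two intervals of length $h$, and so changes $M$ by at most $4\omega hR=cR/8$.

We obtain a loop $\sigma_\vartheta$, $\vartheta\in\mathbb S^1$, of smooth nondecreasing functions with values in $[0,s]$. It is continuous in $\mathcal C^2$, and each function is constant after $T_0=t_{\theta_0}+h$. The vectors $M_\vartheta=M(\sigma_\vartheta)$ satisfy

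$$
|M_\vartheta|\ge cR/4,\qquad \vartheta\mapsto M_\vartheta\ \text{ has winding number }\pm1 . \tag{B.3}
$$

The constants $h$ and $T_0$ do not depend on $s$. Hence $|\dot\sigma_\vartheta|$, $|\ddot\sigma_\vartheta|$, $|\ddot q|$ and $R$ are all $O(s)$, uniformly in $\vartheta$. For small $s$, every $\varrho\,\sigma_\vartheta$ with $\varrho\in[0,1]$ is admissible.

**The direction of exit.** Fix $T_1\ge T_0$, independently of $s$, such that $ce^{\omega T_1}\ge16$. Consider the solution driven by $\sigma_\vartheta$.

Before exit, (B.1), (B.2) and Gronwall's inequality give $|P|+|\dot P|=O(R)$ on $[0,T_1]$, and hence $|\rho|=O(R)$. For small $s$, there is therefore no exit on this interval. Applying (B.2) there with $\varepsilon$ replaced by a suitable multiple of $s$ gives $f=g+O(s)$. Consequently, $P$ and $\dot P$ differ by $O(sR)$ from the values given by the solution for $f=g$,

$$
P^0(t)=-\omega\int_0^t\sinh\omega(t-t')\,a(\sigma_\vartheta(t'))\,dt' .
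$$

Split the hyperbolic sine into exponentials, and use that $a$ is constant after $T_0$. This gives

$$
\Big|\lambda\rho(T_1)-\tfrac12e^{\omega T_1}M_\vartheta\Big|\le R+O(sR),\qquad
\Big|\tfrac\lambda\omega\dot\rho(T_1)-\tfrac12e^{\omega T_1}M_\vartheta\Big|\le R+O(sR).
$$

Let $n=M_\vartheta/|M_\vartheta|$. By (B.3) and the choice of $T_1$, for small $s$,

$$
n\cdot\rho(T_1)\ge\frac{R}{2\lambda},\qquad n\cdot\dot\rho(T_1)\ge\frac{\omega R}{2\lambda}.
$$

Fix such an $s$. After $T_1$ the guided point is at rest, so $\lambda\,n\cdot\ddot\rho=f\,n\cdot\rho$, with $f>0$ until exit. Thus $n\cdot\rho$ is convex and increasing. Exit occurs before

$$
T_2=T_1+\frac{2\lambda\varepsilon}{\omega R},
$$

and $n\cdot\rho(t_e)>0$. By (B.3), the map $\vartheta\mapsto\rho(t_e)/\varepsilon$ has degree $\pm1$.

**A progression that never exits.** Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Consider the family

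$$
\sigma_{\varrho,\vartheta}(t)=\varrho\,\sigma_\vartheta(t)+\big(S-\varrho\,\sigma_\vartheta(T_2)\big)\,\chi\Big(\frac{t-T_2}{T_3}\Big),
$$

parameterized by the closed unit disc in polar coordinates $(\varrho,\vartheta)$. For large $T_3$, all its members are admissible. They all equal $S$ from time $T_2+T_3$ onward.

If every member had a finite exit time, $\rho(t_e)/\varepsilon$ would be a continuous map from the disc to the circle. On the boundary, exit occurs before $T_2$, so this map would have degree $\pm1$ there. That is impossible. Some member therefore has $|\rho|<\varepsilon$ for all time.

Along this solution, $|r-e_3|\le2\varepsilon$ and (B.2) holds. Equation (3) gives $\lambda|\ddot r|\le4g\varepsilon$, so (4) gives

$$
|F+mge_3|\le\Big(\frac14+\frac{4|\lambda-\delta|}{\lambda}\Big)mg\varepsilon .
$$

Reversing time on $[0,T_2+T_3]$ produces a landing from $\gamma_0$, with a smooth nondecreasing progression and $\dot\gamma(0)=\ddot\gamma(0)=0$. It is $C\varepsilon$-gentle for a constant $C$ that depends only on $\delta/\lambda$. Since $\varepsilon$ can be arbitrarily small, the proposition follows. ∎
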